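# NoiseTube: Additive Noise Stops the Accumulation of Wrapping Errors in Dissipative Continuous-Depth Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the set of states that a neural stochastic differential equation (SDE) reaches from a ball of initial states, when all executions receive the same noise path. The drift may be any globally Lipschitz, dissipative vector field. The noise is additive, Brownian and nondegenerate, and it may be arbitrarily weak.

We prove that overapproximation errors do not accumulate. If an enclosure gains an error of at most $r$ per step, its expected distance from the exact reach set tends to zero with $r$, uniformly over all times. No contraction or hyperbolicity is assumed. We also prove that, almost surely, the reach sets of any two balls approach each other.

This yields a verifier, NoiseTube, which is conservative for every noise path, is tight to any additive tolerance with any desired probability at each time step, and uses an expected number of simulations linear in the horizon. Without noise, the same task can require exponentially many simulations in the horizon, in every dimension above one. The required resolution depends on the model, and we prove its existence without an explicit bound. The cost remains exponential in the dimension.

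## 1 Introduction

Continuous-depth models describe their hidden state by a differential equation whose right-hand side is a neural network (Chen et al. 2018). To verify such a model, one encloses all executions that start in a ball by a sequence of sets, called a bounding tube.

The main obstacle is the time horizon $T$. Set-based methods add a small error at every step, and the dynamics can magnify it by $e^{LT}$, where $L$ is the Lipschitz constant. This is the wrapping effect. GoTube (Gruenbacher et al. 2021) avoids it by propagating samples in place of sets, with the aim of reaching arbitrary horizons. But the exponential returns in the sample size. In dimension $n$, recovering a reach set from independent samples takes on the order of $e^{nLT}$ of them in the worst case (Liu et al. 2026a).

The authors of GoTube leave the verification of neural SDEs (Li et al. 2020) open. Noise appears to make their problem harder, because a noisy flow still stretches and folds a ball, and it can be chaotic (Chemnitz and Engel 2023). Does a conservative and tight tube for such a flow have to cost exponentially much in $T$?

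We show that it does not, for dissipative Lipschitz drifts with nondegenerate additive noise. With positive probability, the noise squeezes any bounded set into any given ball. Hence some possible *pasts* place the whole attractor inside the initial ball. The reach set depends only on the *future* noise, so we may condition on such a past without changing its law. It is then trapped between the attractor and a coarse outer bound, and these two converge to each other.

Our contributions, under these assumptions, are the following.

- We prove that the noise can squeeze any bounded set into any ball, for every admissible drift (Theorem 1).
- We prove that reach sets forget their initial ball almost surely (Theorem 2), and that small local errors give a small expected global error, uniformly in time (Theorem 3).
- We obtain a conservative verifier that is tight with high probability at each step and has expected cost linear in $T$, with a model-dependent constant (Theorem 4).
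- We give a fixed drift on which, without noise, every conservative and tight simulation-based verifier needs order $e^{(n-1)T}$ simulations (Theorem 5).

## 2 Related Work

**Sampling-Based Reachability.** GoTube bounds the largest perturbation at each time from sampled trajectories. Its convergence theorem lets the sample size depend on that time. Lew et al. (2022) give finite-sample bounds for the convex hull of the reach set. Liu et al. (2026a,b) prove upper and lower bounds that are exponential in the dimension and the horizon. Their lower bounds concern independent samples of noise-free systems. Theorem 5 uses the standard device of a hidden local perturbation and also covers adaptive verifiers. Statistical tubes for stochastic systems, such as SAVER-Tubes (2026), contain a random execution with high probability. Our tubes contain all executions from the ball under the given noise path.

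**Robust Reachability and Shadowing.** Reachability becomes decidable when small perturbations of the dynamics do not change the answer (Fränzle 1999; Asarin and Bouajjani 2001). That robustness is a hypothesis on the system. For hyperbolic systems, shadowing controls local errors uniformly in time (Bowen 1975), but shadowing fails on open sets of systems (Bonatti, Díaz and Turcat 2000). Theorem 3 derives a time-uniform robustness property of reach sets from the noise alone. Braverman, Grigo and Rojas (2012) show that noise makes invariant measures computable. Their result concerns the statistics of one execution.

**Random Attractors.** We use the standard pullback construction of Crauel and Flandoli (1994). Two earlier results are closest to ours.

- Crauel (1999) shows that a compact set which contains the attractor with positive probability has the attractor as its pullback limit set.
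- Flandoli, Gess and Scheutzow (2017) use the independence of past and future to pass from local stability to a one-point attractor. They assume contraction on large sets and verify it for drifts that are monotone on large balls.

Our conditioning argument builds on these two ideas. Theorem 1 shows that contraction on large sets is automatic for dissipative Lipschitz drifts. Theorems 2 and 3 give convergence in Hausdorff distance with no stability assumption.

Averaging a nonlinearity by a fast additive signal is the classical dither method (Zames and Shneydor 1976). Propagating sets on a grid is also standard (Dellnitz and Hohmann 1997; Keller and Ochs 1999). What is new about our algorithm is its guarantee.

## 3 Setup

*Neural SDEs.* We consider

$$dX_t=f(X_t)\,dt+\Sigma\,dW_t,\qquad X_0\in\mathcal B_0=B(x_0,\delta_0)\subset\mathbb R^n. \tag{1}$$

Here $W$ is a standard Brownian motion, $\Sigma$ is an invertible matrix, $\delta_0>0$, and all balls are closed. The drift belongs to the class $\mathcal F(L,a,b)$, with $L,a,b>0$, defined by

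$$|f(x)-f(y)|\le L|x-y|,\qquad \langle f(x),x\rangle\le (b-a|x|)\,|x|. \tag{2}$$

The second condition is dissipativity. These assumptions hold throughout Section 4. We call $n,L,a,b,\Sigma,x_0,\delta_0$ the *data*.

Condition (2) holds, with suitable constants, for $f(x)=-\Lambda x+N(x)$ whenever $\Lambda$ is positive definite and $N$ is bounded and Lipschitz. This includes every continuous-time recurrent network with tanh or sigmoid activations, whatever its weights. On a bounded region, every Lipschitz vector field agrees with a drift of this form.

For each continuous noise path, (1) defines a flow of homeomorphisms $\chi_{s,t}$ from time $s$ to time $t$. The noise cancels in the difference of two solutions, so

$$e^{-L(t-s)}|x-y|\le|\chi_{s,t}(x)-\chi_{s,t}(y)|\le e^{L(t-s)}|x-y|. \tag{3}$$

We write $d_H$ for the Hausdorff distance.

**Definition 1 (Reach Set).** The reach set at time $t$ is $K_t=\chi_{0,t}(\mathcal B_0)$. The radius of the smallest ball containing it is $\delta_t^\star$. The model *synchronizes* if $\delta_t^\star\to0$ in probability.

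GoTube centers its balls on one particular execution. A bound on $d_H$ controls the enclosing radius about every center, so we leave the center free.

**Definition 2 (Enclosure).** Let $r_1,r_2,\dots\in(0,1]$. Compact sets $E_0=\mathcal B_0,E_1,\dots$ form an *enclosure with local errors $r_j$* if

$$\chi_{j-1,j}(E_{j-1})\subseteq E_j\subseteq\chi_{j-1,j}(E_{j-1})+B(0,r_j).$$

Let $K_j^+$ be the largest enclosure, obtained with equality on the right. The *wrapping error* is $w_j=d_H(K_j,K_j^+)$.

Every enclosure satisfies $K_j\subseteq E_j\subseteq K_j^+$. The set $K_j^+$ also contains all states reachable when an adversary adds to the drift a disturbance of norm at most $e^{-L}r_i$ during each step $i$. Inequality (3) gives the classical bound

$$w_j\le\sum_{i=1}^j e^{L(j-i)}r_i. \tag{4}$$

## 4 Main Results

We first describe the verifier, and then the three properties of noisy flows on which its guarantee rests. A *simulation* integrates one initial state under the given noise path.

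**Algorithm 1: NoiseTube**

**Require:** ball $\mathcal B_0$, integer horizon $T$, Lipschitz bound $L$, local errors $r_j$, a noise path.

1. $E_0\leftarrow\mathcal B_0$
2. **for** $j=1,\dots,T$ **do**
3. &emsp; $\eta\leftarrow r_j/(2e^L+2)$
4. &emsp; $\mathcal V\leftarrow$ the points of the grid $(2\eta/\sqrt n)\mathbb Z^n$ within distance $\eta$ of $E_{j-1}$
5. &emsp; for each $v\in\mathcal V$, simulate a point $y_v$ with $|y_v-\chi_{j-1,j}(v)|\le\eta$
6. &emsp; $E_j\leftarrow\bigcup_{v\in\mathcal V}B(y_v,r_j/2)$
7. &emsp; $\mathcal B_j\leftarrow$ the smallest ball containing $E_j$, with radius $\delta_j$
8. **return** $(\mathcal B_1,\dots,\mathcal B_T)$

The algorithm discards its samples after each step and takes new ones from the current enclosure. This keeps their expected number under control, at the price of a new error at every step. The following theorems show that these errors do not build up.

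**Theorem 1 (Squeezing).** *Let $M\ge\delta_0$ and $\ell=(2/a)\ln(4M/\delta_0)$. There is $p_0>0$, depending only on the data and $M$, such that every $f\in\mathcal F(L,a,b)$ satisfies*

$$\Pr\big(\chi_{0,\ell}(B(0,M))\subseteq\mathcal B_0\big)\ge p_0.$$

Complete proofs of Theorems 1 to 5 are in the Appendix.

*Proof sketch:* A rapidly oscillating noise path replaces $f$ by an average of its translates. Dissipativity and Gaussian integration by parts give, for each weighting of directions, an average that contracts for that weighting. The minimax theorem gives one average that contracts in all directions at once.

**Theorem 2 (Reach Sets Forget the Initial Ball).** *Let $\delta'\ge\delta_0$ and $K_t'=\chi_{0,t}(B(x_0,\delta'))$. There is $C$, depending only on the data and $\delta'$, such that*

$$\int_0^\infty\Pr\big(d_H(K_t,K_t')>\varepsilon\big)\,dt\le C\varepsilon^{-n}\qquad\text{for all }\varepsilon\in(0,1]. \tag{5}$$

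*Almost surely, for all compact sets $S,S'$ with nonempty interior,*

$$d_H\big(\chi_{0,t}(S),\chi_{0,t}(S')\big)\to0\qquad(t\to\infty). \tag{6}$$

*Moreover, if the diameter of the image of some ball tends to zero with positive probability, then almost surely this happens for every ball.*

*Proof sketch:* Given a squeezing past, both reach sets lie between the images of an absorbing ball started at times $-\ell$ and $0$. The expected size of such an image decreases with its age. The differences therefore telescope when we integrate over $t$.

Thus the long-run tube does not depend on the size of the initial perturbation. This holds even when individual executions never approach each other.

**Theorem 3 (Wrapping Errors Do Not Accumulate).** *There is a nonincreasing function $\alpha$, depending only on $f$ and the data, with $\alpha(s)\to0$ as $s\to\infty$, such that for all local errors and all integers $j,s\ge0$,*

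$$\mathbb E\,w_j\le\alpha(s)+e^{(L+a)s}\,\bar r_j,\qquad\text{where }\ \bar r_j=\sum_{i=1}^je^{-a(j-i)}r_i. \tag{7}$$

*In particular, for constant local errors $r_j=r$,*

$$\lim_{r\to0}\ \sup_{j\ge0}\ \mathbb E\,w_j=0. \tag{8}$$

*If instead $r_j\to0$, then $\mathbb E\,w_j\to0$, and $\frac1T\sum_{j\le T}w_j\to0$ almost surely.*

*Proof sketch:* Dissipativity keeps the enclosure near an absorbing ball. At time $j$, it is therefore near the image of that ball over the last $s$ steps, and this image is close to the attractor. Given a squeezing past, the exact reach set contains the attractor.

In (4), old errors carry exponentially growing weights. In (7), their weights decay exponentially.

**Theorem 4 (Guarantees of NoiseTube).**

1. *For every noise path and every $j$, we have $K_j\subseteq E_j\subseteq\mathcal B_j$.*
2. *The expected number of simulations is at most $C\sum_{j\le T}r_j^{-n}$, where $C$ depends only on the data.*
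3. *For all $\varepsilon,\gamma>0$ there is $r>0$, depending on the model but not on $T$, such that the choice $r_j=r$ gives*
$$\Pr(\delta_j\le\delta_j^\star+\varepsilon)\ge1-\gamma\qquad\text{for every }j.$$
*If the model does not synchronize, then for every $\mu>1$ the same holds for the event $\delta_j\le\mu\,\delta_j^\star$.*
4. *The model-independent choice $r_j=1/\ln(j+2)$ uses $O(T\ln^nT)$ simulations in expectation and gives $\mathbb E(\delta_j-\delta_j^\star)\to0$ as $j\to\infty$.*

*Proof sketch:* The sets $E_j$ form an enclosure, so Theorem 3 applies. For the factor $\mu$, we use that without synchronization the attractor has positive radius almost surely.

## 5 Comparison with the Noise-Free Case

We compare with the noise-free case by a lower bound, in place of experiments. Consider a verifier that knows the class $\mathcal F(L,a,b)$ and learns about $f$ only through simulations. It may be adaptive and randomized. A simulation may start anywhere, run for any finite time, and report all derivatives of $f$ that exist along the trajectory.

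**Theorem 5 (Without Noise the Cost Is Exponential).** *Let $n\ge2$, $\Sigma=0$, $\mathcal B_0=B(0,1)$ and $\gamma<1/2$. There is a fixed $f_0\in\mathcal F(2,1,6)$, with $\delta_t^\star=1$ for all $t$, such that the following holds for every $T\ge3$. Suppose that a verifier*

- *returns a ball containing $K_T$ with probability at least $1-\gamma$, for every $f\in\mathcal F(2,1,6)$, and*
- *returns a radius below $2$ with probability at least $1-\gamma$, for $f=f_0$.*

*Then its expected number of simulations on $f_0$ is at least $(1-2\gamma)\,(e^{T-1}/8)^{n-1}$.*

*Proof sketch:* The boundary of $\mathcal B_0$ consists of unstable equilibria. A change of size $e^{-T}$ near any one of them lets a trajectory escape, and each simulation inspects only one such place.

Theorems 4 and 5 both ask for conservativeness over the whole class and tightness on one fixed model. For $f_0$, any invertible $\Sigma$ thus lowers the cost of additive tightness from exponential to linear in $T$.

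## 6 Discussions, Scope and Conclusions

For dissipative Lipschitz models with nondegenerate additive noise, one fixed resolution serves every time horizon. The exact reach set asymptotically fills the attractor, so sufficiently old overapproximations add almost nothing to it.

**GoTube versus NoiseTube?** In GoTube, the confidence level refers to conservativeness, and the randomness comes from the samples. In NoiseTube, conservativeness is certain. The confidence level refers to tightness, and the randomness comes from the model's noise. NoiseTube needs a bound on $L$, which the weight norms provide. We do not know whether a fixed number of samples from $\mathcal B_0$, never redrawn, also suffices for all times.

**Tightness at all times at once?** The supremum in (8) cannot be moved inside the expectation. Take $f_0$ with noise and any constant $r$. With positive probability, the noise squeezes the absorbing ball very close to an unstable equilibrium and then nearly vanishes for a long time. During that time an error of size $r$ grows beyond $1$, while the reach set stays small. By ergodicity, this happens infinitely often.

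**Limitations.** We give no rate for $\alpha$, so Theorem 4(3) does not say how to compute $r$. Part 4 avoids this choice but is asymptotic. If $\alpha$ decays exponentially for a given model, (7) shows that $1/r$ can be polynomial in $1/\varepsilon$ and $1/\gamma$. The squeezing probability can be extremely small when the noise is weak or the dimension is large. Our results therefore describe the dependence on the horizon, and make no claim about practical running times. State-dependent diffusion is not covered.

**Future Directions.** The main open question is whether $\alpha$ admits a bound in terms of the data alone, as the integral in (5) does. A second question is whether the attractor always equals the support of the limiting distribution of sampled executions. A positive answer would lead to a horizon-independent guarantee for GoTube's own sampler.

## Appendix: Proofs of the Theorems

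**Lemma 1 (A Contracting Average).** *For every $f\in\mathcal F(L,a,b)$ and $M>0$ there is a finite mixture $\nu$ of Gaussian measures such that $\bar f(y)=\int f(y+z)\,\nu(dz)$ satisfies*

$$\langle\bar f(y)-\bar f(0),y\rangle\le-\tfrac a2|y|^2\qquad\text{for }|y|\le M.$$

*Proof.* The Jacobian $Df$ exists almost everywhere and has norm at most $L$. Put $\theta=a/(8nL)$, and choose $\lambda$ so large that

$$b\sqrt{(1+n\theta)/\lambda}\le a/8,\qquad LM/\sqrt{\lambda\theta}\le a/6.$$

Let $\mathcal P$ be the set of symmetric positive semidefinite matrices of trace one. For $P\in\mathcal P$, put $Q=\lambda(P+\theta I)$, let $\xi\sim N(0,Q)$, and define $J_P=\mathbb E\,Df(\xi)$. Gaussian integration by parts and (2) give

$$\operatorname{tr}(J_PQ)=\mathbb E\langle f(\xi),\xi\rangle\le b\sqrt{\operatorname{tr}Q}-a\operatorname{tr}Q.$$

Since $\operatorname{tr}Q=\lambda(1+n\theta)$ and $|\operatorname{tr}J_P|\le nL$,

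$$\operatorname{tr}(J_PP)=\lambda^{-1}\operatorname{tr}(J_PQ)-\theta\operatorname{tr}J_P\le\tfrac a8-a+\tfrac a8=-\tfrac{3a}4.$$

Let $\mathcal J$ be the closed convex hull of the matrices $J_P$. Both $\mathcal J$ and $\mathcal P$ are compact and convex. By the minimax theorem,

$$\min_{J\in\mathcal J}\max_{P\in\mathcal P}\operatorname{tr}(JP)=\max_{P\in\mathcal P}\min_{J\in\mathcal J}\operatorname{tr}(JP)\le-\tfrac{3a}4.$$

Taking $P=vv^\top$ shows that some finite convex combination $J$ of the $J_P$ satisfies $\langle Jv,v\rangle\le-2a/3$ for all unit vectors $v$. Let $\nu$ be the corresponding Gaussian mixture. Then $\bar f$ is continuously differentiable and $D\bar f(0)=J$.

Each component of $\nu$ has covariance at least $\lambda\theta I$. A shift by $y$ therefore changes its density by at most $|y|/\sqrt{\lambda\theta}$ in $L^1$. For $|y|\le M$ this gives

$$\|D\bar f(y)-J\|\le LM/\sqrt{\lambda\theta}\le a/6.$$

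Hence $\langle D\bar f(y)v,v\rangle\le-a/2$ on $B(0,M)$ for all unit $v$. Integrating along the segment from $0$ to $y$ proves the claim. ∎

### Proof of Theorem 1

*The averaged flow.* Let $\bar y$ solve $\dot{\bar y}=\bar f(\bar y)-\bar f(0)$ with $|\bar y(0)|\le M$. By Lemma 1, $|\bar y(t)|\le Me^{-at/2}$. In particular $|\bar y(\ell)|\le\delta_0/4$ and $|\dot{\bar y}|\le LM$.

*Dithering.* Fix $\eta>0$. Choose points $z_1,\dots,z_k$ whose empirical measure is within $1$-Wasserstein distance $\eta/L$ of $\nu$. Then

$$\Big|\frac1k\sum_if(y+z_i)-\bar f(y)\Big|\le\eta\qquad\text{for all }y.$$

Let $z(t)$ cycle through these points with period $h$, spending equal time at each. Consider

$$I(t)=\int_0^t\big[f(\bar y(u)+z(u))-\bar f(\bar y(u))\big]\,du.$$

During one period, $\bar y$ moves by at most $LMh$. A full period thus contributes at most $h(\eta+2L^2Mh)$ to $|I|$, and an incomplete period contributes $O(h)$. Hence $|I(t)|\le\eta\ell+O(h)$, uniformly in $t\le\ell$ and in $\bar y(0)$.

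Changing $z$ by $\zeta$ in $L^1[0,\ell]$ changes $I$ by at most $L\zeta$. Choose $\eta$, then $h$, then $\zeta$ small. We obtain a *continuous* $z$, with $z(0)=0$ and $z(\ell)=x_0$, for which

$$\sup_{t\le\ell}|I(t)|\le e^{-L\ell}\delta_0/4.$$

Let $y$ solve $\dot y=f(y+z(t))-\bar f(0)$ with $y(0)=\bar y(0)$. Grönwall's inequality gives $|y(\ell)-\bar y(\ell)|\le\delta_0/4$, so $|y(\ell)|\le\delta_0/2$.

*The noise path.* The function $x=y+z$ solves (1) for the path

$$W_t^*=\Sigma^{-1}\big(z(t)-t\bar f(0)\big).$$

This path maps $B(0,M)$ into $B(x_0,\delta_0/2)$ at time $\ell$. By Grönwall's inequality, every path with

$$\sup_{t\le\ell}|\Sigma(W_t-W_t^*)|<e^{-L\ell}\delta_0/2$$

maps $B(0,M)$ into the interior of $\mathcal B_0$. Wiener measure has full support, so

$$\pi(f):=\Pr\big(\chi_{0,\ell}(B(0,M))\subseteq\operatorname{int}\mathcal B_0\big)>0.$$

*Uniformity in $f$.* Letting $x\to0$ in (2) gives $|f(0)|\le b$. By the Arzelà–Ascoli theorem, $\mathcal F(L,a,b)$ is compact for locally uniform convergence. For each noise path, $\chi_{0,\ell}$ depends continuously on $f$, uniformly on $B(0,M)$. Fatou's lemma makes $\pi$ lower semicontinuous, so it has a positive minimum $p_0$. ∎

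### An absorbing ball and a squeezing past

Extend $W$ to negative times by an independent Brownian motion. This does not change $K_t$ or $K_j^+$. Define

$$Z_t=\int_{-\infty}^te^{-a(t-u)}\Sigma\,dW_u,\qquad\rho_t=\int_{-\infty}^te^{-a(t-u)}\big(b+(L+a)|Z_u|\big)\,du.$$

The process $(Z_t,\rho_t)$ is stationary and depends only on the noise increments before time $t$. It has finite moments of all orders, by Gaussianity and Minkowski's inequality. For $R\ge0$, put $G_t^R=B(Z_t,\rho_t+R)$.

**Lemma 2 (Absorption).** *For all $s\le t$, $R\ge0$ and $x$,*

$$\operatorname{dist}(\chi_{s,t}(x),G_t^R)\le e^{-a(t-s)}\operatorname{dist}(x,G_s^R).$$

*In particular, $\chi_{s,t}(G_s^R)\subseteq G_t^R$.*

*Proof.* The difference $v_t=\chi_{s,t}(x)-Z_t$ satisfies $\dot v=f(v+Z)+aZ$. Whenever $v\ne0$, (2) gives

$$\tfrac d{dt}|v|\le b-a|v|+(L+a)|Z|.$$

Also $\dot\rho=b-a\rho+(L+a)|Z|$. So $g=|v|-\rho-R$ satisfies $\dot g\le-ag$ whenever $g>0$. The distance in question is $\max(g,0)$. ∎

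Fix $\delta'\ge\delta_0$ and $R=\delta_0+\delta'$. Define

$$O_t^s=\chi_{t-s,t}(G_{t-s}^R),\qquad A_t=\bigcap_{s\ge0}O_t^s.$$

By Lemma 2, the compact sets $O_t^s$ decrease in $s$. They therefore converge in $d_H$ to the nonempty compact set $A_t$, which is the attractor. The joint law of these sets does not depend on $t$. Since the flow consists of homeomorphisms, $\chi_{s,t}(A_s)=A_t$.

**Lemma 3 (Sandwich).** *There are $\ell>0$ and an event $H$ of probability $p>0$, independent of the noise after time $0$, on which $B(x_0,\delta')\subseteq G_0^R$ and*

$$A_t\subseteq O_t^{t+\ell}\subseteq K_t\subseteq K_t'\subseteq O_t^t\qquad\text{for all }t\ge0. \tag{9}$$

*The numbers $\ell$ and $1/p$ are bounded in terms of the data and $\delta'$.*

*Proof.* Choose $M\ge\delta_0$ with $\Pr(|Z_0|+\rho_0+R\le M)\ge1/2$. Take $\ell$ and $p_0$ from Theorem 1, and let

$$H=\{O_0^\ell\subseteq\mathcal B_0\}.$$

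This event depends only on increments before time $0$. The inclusion $G_{-\ell}^R\subseteq B(0,M)$ has probability at least $1/2$ and is independent of the increments on $[-\ell,0]$. Hence $p\ge p_0/2$.

On $H$, the point $\chi_{-\ell,0}(Z_{-\ell})$ lies in $\mathcal B_0$. By Lemma 2 it also lies in $G_0^0$. Every point of $B(x_0,\delta')$ is within distance $R$ of it, and so lies in $G_0^R$. Thus

$$O_0^\ell\subseteq\mathcal B_0\subseteq B(x_0,\delta')\subseteq G_0^R=O_0^0.$$

Applying $\chi_{0,t}$ gives (9). ∎

### Proof of Theorem 2

For a compact set $S$, let

$$\Psi(S)=\frac{\operatorname{vol}(S+B(0,\varepsilon/2))}{\operatorname{vol}B(0,\varepsilon/2)}.$$

Suppose that $S\subseteq S'$ and $d_H(S,S')>\varepsilon$. Then some $y\in S'$ has distance more than $\varepsilon$ from $S$. The ball $B(y,\varepsilon/2)$ lies in $S'+B(0,\varepsilon/2)$ and misses $S+B(0,\varepsilon/2)$. Therefore $\Psi(S')-\Psi(S)\ge1$.

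The function $u(s)=\mathbb E\,\Psi(O_0^s)$ is nonnegative and nonincreasing, and

$$u(0)=\mathbb E\big(1+2(\rho_0+R)/\varepsilon\big)^n\le C\varepsilon^{-n}.$$

The pair $(K_t,K_t')$ is independent of $H$. By (9) and stationarity,

$$p\,\Pr\big(d_H(K_t,K_t')>\varepsilon\big)\le\Pr\big(d_H(O_t^{t+\ell},O_t^t)>\varepsilon\big)\le u(t)-u(t+\ell).$$

The integral of the right-hand side over $t\ge0$ is at most $\ell u(0)$. This proves (5).

Put $D(t)=d_H(K_t,K_t')$. By (5), almost surely the set $\{t:D(t)>\varepsilon\}$ has finite measure for every $\varepsilon>0$. By (3), $D(t')\ge e^{-L}D(t)$ for $t'\in[t,t+1]$. Together these force $D(t)\to0$.

Almost surely this holds for all pairs of concentric balls with rational center and radii. Given $S$ and $S'$, choose such a pair with the smaller ball inside $S$ and the larger ball containing $S\cup S'$. Then the images of $S$ and $S\cup S'$ approach each other. The same is true for $S'$, which proves (6).

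Finally, apply (6) to the flow started at an integer time $k$. Since $K_k$ has nonempty interior, the event $\{\operatorname{diam}K_t\to0\}$ agrees almost surely with $\{\operatorname{diam}\chi_{k,t}(\mathcal B_0)\to0\}$. Up to a null set, it is thus a tail event of the noise increments, and its probability is $0$ or $1$. By (6), it is the same event for all balls. ∎

### Proof of Theorem 3

Use Lemma 3 with $\delta'=\delta_0$. Put

$$\Delta_j^s=d_H(A_j,O_j^s),\qquad\alpha(s)=\mathbb E\,\Delta_0^s/p.$$

The variable $\Delta_0^s$ decreases to zero in $s$ and is at most $2(\rho_0+R)$. So $\alpha(s)\downarrow0$ by dominated convergence.

We claim that on $H$, for all $j$ and $s$,

$$w_j\le\Delta_j^s+e^{(L+a)s}\,\bar r_j. \tag{10}$$

For $j\le s$ this follows from (4). Let $j>s$. Every point $y_j\in K_j^+$ ends a sequence with $y_0\in\mathcal B_0$ and

$$|y_i-\chi_{i-1,i}(y_{i-1})|\le r_i.$$

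On $H$ we have $y_0\in G_0^R$. Lemma 2 and induction give $\operatorname{dist}(y_i,G_i^R)\le\bar r_i$. Apply this at $i=j-s$, and use (3) for the last $s$ steps:

$$\operatorname{dist}(y_j,O_j^s)\le e^{Ls}\,\bar r_{j-s}+\sum_{i=j-s+1}^je^{L(j-i)}r_i\le e^{(L+a)s}\,\bar r_j.$$

Every point of $O_j^s$ is within $\Delta_j^s$ of $A_j$, and $A_j\subseteq K_j$ by (9). This proves (10).

The variable $w_j$ depends only on the noise after time $0$. Hence

$$\mathbb E\,w_j=p^{-1}\,\mathbb E[w_j\mathbf 1_H]\le\alpha(s)+e^{(L+a)s}\,\bar r_j,$$

which is (7).

For constant local errors, $\bar r_j\le r/(1-e^{-a})$. Letting first $r\to0$ and then $s\to\infty$ gives (8). If $r_j\to0$, then $\bar r_j\to0$, and $\mathbb E\,w_j\to0$ follows in the same way.

For the last claim, note that $(\Delta_j^s)_j$ is stationary and ergodic for each $s$, as a function of the shifted noise. By (10) and Birkhoff's ergodic theorem, almost surely on $H$,

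$$\limsup_{T\to\infty}\frac1T\sum_{j\le T}w_j\le\inf_s\mathbb E\,\Delta_0^s=0.$$

The left-hand side is independent of $H$, and $p>0$. It therefore vanishes almost surely. ∎

### Proof of Theorem 4

*Part 1.* The grid has covering radius $\eta$. Each $x\in E_{j-1}$ is thus within $\eta$ of some $v\in\mathcal V$, and

$$|\chi_{j-1,j}(x)-y_v|\le(e^L+1)\eta=r_j/2.$$

Conversely, each $v\in\mathcal V$ is within $\eta$ of $E_{j-1}$. So each $y_v$ is within $r_j/2$ of $\chi_{j-1,j}(E_{j-1})$. The sets $E_j$ therefore form an enclosure with local errors $r_j$, and

$$K_j\subseteq E_j\subseteq K_j^+,\qquad0\le\delta_j-\delta_j^\star\le w_j. \tag{11}$$

*Part 2.* Every point of $\mathcal B_0$ is within $|x_0|+\delta_0+|Z_0|$ of $G_0^0$. By Lemma 2 and induction, $K_j^+$ lies in a ball about $Z_j$ of radius

$$\rho_j+|x_0|+\delta_0+|Z_0|+(1-e^{-a})^{-1}.$$

The $n$-th moment of this radius is bounded uniformly in $j$. Counting grid points gives $\mathbb E|\mathcal V|\le Cr_j^{-n}$ at step $j$.

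*Part 3.* By (8), choose $r$ with $\sup_j\mathbb E\,w_j\le\varepsilon\gamma$. The additive claim follows from (11) and Markov's inequality.

For the multiplicative claim, consider the event that $A_0$ is a single point. It is invariant under time shifts, because $\chi_{0,t}$ is a bijection from $A_0$ to $A_t$. By ergodicity, its probability is $0$ or $1$. If the probability is $1$, then (9) and independence give, for each $\eta>0$,

$$\Pr(\operatorname{diam}K_t>\eta)\le p^{-1}\Pr(\operatorname{diam}O_0^t>\eta)\to0,$$

so the model synchronizes.

Without synchronization we therefore have $\operatorname{diam}A_0>0$ almost surely. Again by (9) and independence,

$$\sup_j\Pr(\delta_j^\star\le\eta)\le p^{-1}\Pr(\operatorname{diam}A_0\le2\eta).$$

Choose $\eta>0$ so that this is at most $\gamma/2$. Then apply the additive claim with tolerance $(\mu-1)\eta$ and failure probability $\gamma/2$.

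*Part 4.* This follows from Part 2, (11) and Theorem 3. ∎

### Proof of Theorem 5

Let $f_0(x)=h(|x|)\,x/|x|$, with $f_0(0)=0$, where

$$h(u)=\begin{cases}-u,&0\le u\le1/2,\\ u-1,&1/2\le u\le3,\\ 5-u,&u\ge3.\end{cases}$$

We have $|h'|\le1$, $|h(u)|\le u$ and $h(u)\le5-u$. Hence $f_0\in\mathcal F(1,1,5)$. The unit sphere consists of equilibria, so $K_t=\mathcal B_0$ for all $t$.

Put $\theta=2e^{1-T}<1/2$. For a unit vector $v$, define

$$f_v(x)=f_0(x)+\max(\theta-|x-v|,0)\,v.$$

Then $f_v\in\mathcal F(2,1,6)$. Under $f_v$, the solution starting at $v$ has the form $(1+y(t))v$, where $y(0)=0$ and $\dot y=\max(y,\theta)$ as long as $y\le2$. So $y(1)=\theta$ and $y(T)=\theta e^{T-1}=2$. The point $-v$ remains an equilibrium. The reach set of $f_v$ at time $T$ thus contains $3v$ and $-v$, and no ball of radius below $2$ contains it.

Let $V$ be a maximal set of unit vectors with pairwise distances greater than $4\theta$. The balls of radius $4\theta$ about $V$ cover the sphere. Their projections onto a hyperplane cover the unit ball of dimension $n-1$, so

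$$|V|\ge(4\theta)^{-(n-1)}=(e^{T-1}/8)^{n-1}.$$

Every trajectory of $f_0$ lies on a ray from the origin. If the ray with unit direction $e$ meets $B(v,\theta)$, then $|e-v|\le2\theta$. Each simulation therefore meets at most one of the balls $B(v,\theta)$ with $v\in V$.

Let $q$ be the expected number of simulations on $f_0$. For some $v\in V$, the probability that any simulation meets $B(v,\theta)$ is at most $q/|V|$. Run the verifier on $f_0$ and on $f_v$ with the same random choices. With probability at least $1-\gamma-q/|V|$, the two runs are identical and return a radius below $2$.

Such an answer is not conservative for $f_v$. Hence $1-\gamma-q/|V|\le\gamma$, which gives $q\ge(1-2\gamma)|V|$. ∎
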